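\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gst}{\geq_{\mathrm{st}}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Rearrangement Inequalities for\\ Hierarchical Species Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical species sampling model is built from two random partitions, and exchanging them gives a second model. This paper asks which of the two models has more clusters. For hierarchical Pitman--Yor processes with at least two groups, we find exactly the parameters for which the total number of clusters is stochastically larger than in the exchanged model, for all group sizes. With two Dirichlet processes, the larger concentration must be on top. With positive discounts and concentrations, the top-to-bottom ratio of the concentrations must lie between the ratio of the discounts and their odds ratio. The inequality extends to non-diffuse base measures and to hierarchies of any depth. For the number of clusters in one group it holds under a weaker condition, and it always holds when a Gnedin process is placed above a Pitman--Yor process. The proofs represent each Pitman--Yor level as a time-inhomogeneous coalescent and rest on a sign rule for the commutator of two coalescent generators.
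\end{abstract}

\section{Introduction}

Nonparametric priors for grouped data often have two levels. The top level generates the clusters available to all groups, and the bottom level reweights them within each group. In the Hierarchical Pitman--Yor Process (HPYP) of \citet{Teh06}, the random measures $p_1,\dots,p_I$ of the $I$ groups are specified by
\begin{equation}\label{hpyp}
\begin{split}
p_i\mid p_0&\stackrel{iid}{\sim}PYP(\sigma_1,\theta_1,p_0),\qquad i=1,\dots,I,\\
p_0&\sim PYP(\sigma_0,\theta_0,H_0),
\end{split}
\end{equation}
where $0\le\sigma_j<1$ are the discounts, $\theta_j>-\sigma_j$ are the concentrations and $H_0$ is a base measure. One then draws $n_i\ge1$ observations from each $p_i$. The Hierarchical Dirichlet Process (HDP) of \citet{TJBB} is the case $\sigma_0=\sigma_1=0$.

The Hierarchical Species Sampling Models (HSSM) of \citet{BCR} allow any species sampling process at either level. Their asymmetric examples come in pairs that differ only in the order of the levels: a Dirichlet or a Gnedin process is placed either above or below a Pitman--Yor process. Since these priors are calibrated through the number of clusters, it is natural to ask: \emph{given two processes, which one should be on top in order to produce more clusters?}

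In this paper we answer the question for the total number of clusters $D$. Let $D^*$ be the same quantity after the two levels have been exchanged. Take $H_0$ diffuse, fix $I\ge2$, and suppose that the two levels of \eqref{hpyp} are different. Our main result (Proposition~\ref{main}) is that $D$ is stochastically larger than $D^*$ for all $n_1,\dots,n_I$ in exactly three cases. Either both levels are Dirichlet and $\theta_0>\theta_1$; or both concentrations vanish and $\sigma_0>\sigma_1$; or all four parameters are positive and
\begin{equation}\label{wedge}
\frac{\sigma_0}{\sigma_1}\;\le\;\frac{\theta_0}{\theta_1}\;\le\;\frac{\sigma_0/(1-\sigma_0)}{\sigma_1/(1-\sigma_1)} .
\end{equation}
One might expect that the process which has more clusters on its own should always be on top. This is right for the HDP and wrong for the HPYP. With a common positive discount neither order dominates, and raising $\theta_0$ past the upper bound in \eqref{wedge} destroys the inequality.

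We also treat the marginal number of clusters, that is, the number in a single group. Here the inequality holds as soon as $\theta_0\ge\theta_1$ and $\sigma_1\theta_0\ge\sigma_0\theta_1$. This condition is also necessary outside an explicit parameter region, which we leave undecided. A Gnedin process above any Pitman--Yor process gives more marginal clusters than the reverse order, with no restriction on the parameters.

The exact law of the number of clusters, and its first-order asymptotics, are due to \citet{CLOP} for hierarchical normalized random measures and Pitman--Yor processes, and to \citet{BCR} for HSSMs. Gaussian fluctuations, large deviations and a law of the iterated logarithm were added by \citet{FFP}. For the HDP these works give $D/\log\log n\to\theta_0$, with $n=\sum_i n_i$, which predicts the direction of our inequality in very large samples. For positive discounts both orders have the growth rate $n^{\sigma_0\sigma_1}$. Compositions of Pitman--Yor partitions have otherwise been studied through exact identities, starting with \citet{BS} and \citet{Pit99}; see \citet{HJL} and \citet{James10,James25} for extensions. We know of no earlier inequality between the two orders of composition. A question of the same type is classical for queues in tandem \citep{TW}.

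Our starting point is the coagulation identity of \citet{Pit99}. It lets one view a Pitman--Yor level as a flow of coalescents with multiple collisions, indexed by the interval from $\theta$ to $\theta/\sigma$. In this picture \eqref{wedge} says that the top interval ends further to the right than the bottom one, and is no longer. The two requirements correspond to two inequalities. One gives the sign of the commutator of two coalescent generators, and the other compares mergers within groups with mergers in the pooled sample.

Section~\ref{sec:back} fixes the notation and recalls the known results that we use. Section~\ref{sec:flow} contains the flow representation and the two inequalities. Section~\ref{sec:order} gives the results on the total and the marginal number of clusters, and Section~\ref{sec:ill} some exact examples. All proofs are in the Appendix.

\section{Background material}\label{sec:back}

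\subsection{Exchangeable partitions and count matrices}

An exchangeable random partition $(\Pi_n)_{n\ge1}$ of $\N$ is determined by its exchangeable partition probability function (EPPF) $\q$; see \citet{Pit06}. We write $|\Pi_n|$ for the number of blocks and call
\[
Q(n,k):=\P\{|\Pi_n|=k\},\qquad n,k\ge1,
\]
the \emph{count matrix} of $\q$. It acts on functions by $Qf(n)=\sum_kQ(n,k)f(k)$. All our matrices are lower triangular, so products, limits and derivatives can be computed in finite corners.

A stochastic matrix is \emph{monotone} if it maps nondecreasing functions to nondecreasing functions. Count matrices are monotone, because $|\Pi_n|$ is nondecreasing in $n$. For arbitrary matrices we write $[A,B]=AB-BA$, and
\[
A\succeq B\quad\text{if}\quad Af\ge Bf\ \text{ for every nondecreasing } f .
\]
This relation is preserved by nonnegative combinations, by limits, and by multiplication on either side by a monotone stochastic matrix. Similarly, $X\gst Y$ means that $\E f(X)\ge\E f(Y)$ for every nondecreasing $f$.

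\begin{example}[Pitman--Yor partitions]\label{ex:py}
For $0\le\sigma<1$ and $\theta>-\sigma$, the $PY(\sigma,\theta)$ partition has EPPF
\begin{equation}\label{eppf}
\q(n_1,\dots,n_k)=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{c=1}^k(1-\sigma)_{n_c-1},
\end{equation}
where $n=\sum_c n_c$ and $(x)_n$ is the rising factorial. Given $|\Pi_n|=k$, the element $n+1$ starts a new block with probability $(\theta+\sigma k)/(\theta+n)$, and $|\Pi_n|\to\infty$ a.s. We use the following part of Theorem~12 of \citet{Pit99}. Let $0<\alpha<1$, $0\le\beta<1$ and $\theta>-\alpha\beta$. If the blocks of a $PY(\alpha,\theta)$ partition are merged according to an independent $PY(\beta,\theta/\alpha)$ partition, the result is a $PY(\alpha\beta,\theta)$ partition.
\end{example}

\begin{example}[Uniform finite mixtures and the Gnedin model]\label{ex:gn}
Sampling from $m$ species with $\mathrm{Dirichlet}(1,\dots,1)$ proportions gives the count matrix
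\begin{equation}\label{Fm}
F_m(n,k)=\binom mk\binom{n-1}{k-1}\Big/\binom{m+n-1}{n}.
\end{equation}
We call a mixture of these partitions over $m\in\N$ a \emph{uniform finite mixture}. The partition $GN(\gamma,\zeta)$ of \citet{Gnedin} is of this type, by his Theorem~1. We take $\gamma>0$ and $i^2-\gamma i+\zeta>0$ for all $i\in\N$. Its count matrix satisfies
\begin{equation}\label{gndiag}
Q(n,n)=\prod_{i=1}^{n-1}\frac{i^2-\gamma i+\zeta}{i^2+\gamma i+\zeta}\sim c\,n^{-2\gamma},\qquad c>0 .
\end{equation}
\end{example}

\begin{example}[Spike-and-slab partitions]\label{ex:spike}
For $0<x<1$, mark each integer independently with probability $x$, and merge the marked integers into one block. This is the partition induced by an i.i.d.\ sample from a spike-and-slab measure whose spike has mass $x$. We denote its count matrix by $S_x$.
\end{example}

\subsection{Hierarchical models and their exchanged versions}

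Consider an HSSM with EPPF $\q_0$ at the top, EPPF $\q_1$ at the bottom, and count matrices $Q_0,Q_1$. Unless stated otherwise, $H_0$ is diffuse. In the Chinese restaurant franchise representation \citep[Sections 3.2 and 4.1]{BCR}, independent partitions with EPPF $\q_1$ divide the groups into tables. One further independent partition, with EPPF $\q_0$, merges all the tables into clusters. Hence the total number of clusters $D$ and the number $D_i$ in group $i$ satisfy
\begin{equation}\label{law}
\E f(D)=W(Q_1,Q_0),\qquad \E f(D_i)=Q_1Q_0f(n_i),
\end{equation}
where, for given $f$ and $n_1,\dots,n_I$,
\[
W(X,Y):=\sum_{m_1,\dots,m_I}\Big(\prod_{i=1}^IX(n_i,m_i)\Big)\,Yf(m_1+\dots+m_I).
\]
The bottom level acts first, so it is the left factor in \eqref{law}.

The \emph{exchanged model} has $\q_1$ at the top and $\q_0$ at the bottom, with the same $H_0$ and the same group sizes. Its quantities carry a star. Thus $\E f(D^*)=W(Q_0,Q_1)$ and $\E f(D_i^*)=Q_0Q_1f(n_i)$.

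\section{Pitman--Yor levels as coalescent flows}\label{sec:flow}

\subsection{The interval of a level}

For $b>-1$, $b\ne0$ and $0<a/b<1$, let $T(a,b)$ be the count matrix of $PY(a/b,a)$, and put $T(b,b)=\Id$. This covers every Pitman--Yor level with $\sigma>0$ and $\theta\neq0$, through
\[
a=\theta,\qquad b=\theta/\sigma .
\]
We call the segment with endpoints $a$ and $b$ the \emph{interval} of the level. The identity in Example~\ref{ex:py} becomes
\begin{equation}\label{flow}
T(a,b)\,T(b,c)=T(a,c).
\end{equation}

For an integrable function $g\ge0$ on $(0,1)$, define
\[
L[g]:=\int_0^1\frac{S_x-\Id}{x^2}\,g(x)\,dx .
\]
The entries of $(S_x-\Id)/x^2$ are polynomials in $x$. Explicitly,
\begin{equation}\label{rates}
\begin{split}
L[g]f(m)&=-\sum_{j=2}^m r_j(m)\{f(m)-f(m-j+1)\},\\
r_j(m)&=\binom mj\int_0^1x^{j-2}(1-x)^{m-j}g(x)\,dx .
\end{split}
\end{equation}
This is the generator of the number of blocks in the $\Lambda$-coalescent of \citet{Pit99} and \citet{Sag}, with $\Lambda(dx)=g(x)dx$. For $u>-1$ we write $L_u:=L[(1-x)^u]$. The next statement is the differential form of Pitman's identity. Its counterpart for $\theta=0$ is the coalescent of \citet{BS}.

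\begin{proposition}\label{prop:ode}
The entries of $T(a,b)$ are smooth, and
\[
\partial_bT(a,b)=\frac1b\,T(a,b)L_b,\qquad \partial_aT(a,b)=-\frac1a\,L_aT(a,b).
\]
\end{proposition}

\subsection{Exchange and pooling inequalities}

The first inequality says that more blocks survive when the larger mergers come first.

\begin{proposition}\label{prop:comm}
\begin{itemize}
\item[(i)] If $0<y\le x<1$, then $S_xS_y\succeq S_yS_x$.
\item[(ii)] If $g,h\ge0$ are integrable and $g(x)h(y)\ge g(y)h(x)$ whenever $x>y$, then $L[g]L[h]\succeq L[h]L[g]$. In particular, $L_uL_v\succeq L_vL_u$ for $-1<u\le v$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:sort}
Let $A=T(a,b)$ and $B=T(c,d)$.
\begin{itemize}
\item[(i)] If $v\ge\max(a,b)$, then $AL_v\succeq L_vA$. If $-1<v\le\min(a,b)$, then $L_vA\succeq AL_v$.
\item[(ii)] If $\max(a,b)\le\min(c,d)$, then $AB\succeq BA$.
\end{itemize}
\end{corollary}

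The second inequality compares a coalescent run on the pooled blocks with independent copies run within the groups.

\begin{proposition}\label{prop:pool}
Let $g\ge0$ be integrable and nonincreasing, and let $f$ be nondecreasing. For $m=m_1+\dots+m_I$ with all $m_i\geq 1$, put $f_i(k)=f(k+m-m_i)$. Then
\[
L[g]f(m)\le\sum_{i=1}^IL[g]f_i(m_i).
\]
\end{proposition}

\section{Ordering of the number of clusters}\label{sec:order}

\subsection{Total number of clusters}

We can now state the main result.

\begin{proposition}\label{main}
Fix $I\ge2$ and consider the HPYP \eqref{hpyp} with $(\sigma_0,\theta_0)\ne(\sigma_1,\theta_1)$. Then $D\gst D^*$ for all $n_1,\dots,n_I\ge1$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\sigma_0=\sigma_1=0$ and $\theta_0>\theta_1$;
\item[(b)] $\theta_0=\theta_1=0$ and $\sigma_0>\sigma_1$;
\item[(c)] all four parameters are positive and satisfy \eqref{wedge}.
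\end{itemize}
\end{proposition}

\begin{remark}
In terms of the intervals $[a_j,b_j]=[\theta_j,\theta_j/\sigma_j]$, condition \eqref{wedge} reads
\begin{equation}\label{wedge2}
b_0\ge b_1,\qquad b_0-a_0\le b_1-a_1 .
\end{equation}
The proof of necessity uses only two events: that all observations coincide, and that all are distinct. So if the probabilities of these two events are correctly ordered for all group sizes, then the whole distributions are ordered.
\end{remark}

The inequality carries over to several extensions of the model that are common in applications.

\begin{corollary}\label{cor:ext}
\begin{itemize}
\item[(i)] Under (a), (b) or (c), the total number of distinct observations is stochastically larger than in the exchanged model for every $H_0$, including atomic and spike-and-slab base measures.
\item[(ii)] In the HDP, let $\theta_0$ and $\theta_1$ be independent with positive densities $\pi_0$ and $\pi_1$, and let the exchanged model have these hyperpriors exchanged. If $\pi_0/\pi_1$ is nondecreasing, then $D\gst D^*$.
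\item[(iii)] Consider a finite rooted tree whose leaves all lie in generation $\ell$ and carry the observations. Let each node in generation $j$ have a Pitman--Yor process with parameters $(\sigma_j,\theta_j)$, centred at the measure of its parent, or at $H_0$ for the root. Suppose that for all $j<k$ the levels $j$ and $k$ are equal, or satisfy (a), (b) or (c) with level $j$ on top. Then this order makes $D$ stochastically largest among all permutations of the $\ell+1$ levels, and the reverse order makes it smallest.
\end{itemize}
\end{corollary}

In particular, an HDP of any depth has the most clusters when its concentrations increase towards the root.

By Proposition~\ref{main}, a Dirichlet level and a Pitman--Yor level with positive discount are never ordered for all group sizes. The next result covers the remaining combinations of Dirichlet, Pitman--Yor and Gnedin levels.

\begin{proposition}\label{prop:gntotal}
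Suppose that one level is a Gnedin partition as in Example~\ref{ex:gn}, and that the other is a Pitman--Yor partition or a different Gnedin partition. Whichever is on top, $D\gst D^*$ fails for some $I$ and some $n_1,\dots,n_I$.
\end{proposition}

\subsection{Marginal number of clusters}

Within one group there is no pooling, and the restriction on the lengths of the intervals disappears.

\begin{proposition}\label{prop:marg}
Consider the HPYP \eqref{hpyp}.
\begin{itemize}
\item[(i)] One has $D_i\gst D_i^*$ for all $n_i$ if
\begin{equation}\label{suff}
\sigma_1\theta_0\ge\sigma_0\theta_1\qquad\text{and}\qquad\theta_0\ge\theta_1 .
\end{equation}
\item[(ii)] Conversely, if $D_i\gst D_i^*$ for all $n_i$, then
\begin{equation}\label{nec}
\sigma_1\theta_0\ge\sigma_0\theta_1\qquad\text{and}\qquad\frac{\theta_0}{1+\sigma_0}\ge\frac{\theta_1}{1+\sigma_1}.
\end{equation}
\end{itemize}
\end{proposition}

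\begin{remark}\label{rem:gap}
The second inequality in \eqref{nec} is the same as $(1+\sigma_1)(\theta_0-\theta_1)\ge\theta_1(\sigma_0-\sigma_1)$. Hence \eqref{suff} is necessary and sufficient whenever $\theta_1(\sigma_0-\sigma_1)\ge0$, for instance when the discounts are equal. We have not decided the case in which \eqref{nec} holds and $\theta_0<\theta_1$. For a Dirichlet process on top, this is the range $\theta_1/(1+\sigma_1)\le\theta_0<\theta_1$.
\end{remark}

Uniform finite mixtures are tied to the coalescent of \citet{Kingman}, whose generator is $\lim_{u\to\infty}uL_u$. They behave like levels that lie to the right of every interval.

\begin{proposition}\label{prop:gnmarg}
Let $\q_0$ be a uniform finite mixture, for example a Gnedin partition. If $\q_1$ is $PY(\sigma,\theta)$ with any $0\le\sigma<1$ and $\theta>-\sigma$, then $D_i\gst D_i^*$ for all $n_i$. If $\q_1$ is also a uniform finite mixture, then $D_i$ and $D_i^*$ have the same law.
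\end{proposition}

Condition \eqref{suff} also orders the random measures themselves. Their linear functionals are comparable in the $4$-convex order of \citet{DLS}.

\begin{proposition}\label{prop:cx}
Consider the HPYP \eqref{hpyp} with arbitrary $H_0$, and assume \eqref{suff}. For every bounded measurable $h$ and every $\varphi\in C^4(\mathbb R)$ with $\varphi^{(4)}\ge0$,
\[
\E\,\varphi\Big(\int h\,dp_i\Big)\le\E\,\varphi\Big(\int h\,dp_i^*\Big).
\]
\end{proposition}

Thus the two orders give $\int h\,dp_i$ the same mean, variance and skewness. The order with more clusters gives it the smaller kurtosis and the smaller moment generating function.

\section{Illustrations}\label{sec:ill}

The probabilities in this section are exact, and follow from \eqref{eppf} and \eqref{law}.

Take the HDP with $\theta_0=2$ and $\theta_1=1$. For two groups of sizes $2$ and $1$, the laws of $D$ and $D^*$ on $\{1,2,3\}$ are $(9,21,6)/36$ and $(14,18,4)/36$. Within one group the order first matters at $n_i=4$, where $\P\{D_i=1\}=323/720$ and $\P\{D_i^*=1\}=324/720$.

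Next put $PY(1/2,1)$ above $PY(1/2,0)$. On its own, the top partition has stochastically more blocks than the bottom one at every sample size. Moreover $D_i\gst D_i^*$, by Proposition~\ref{prop:marg}. The totals are nevertheless not ordered:
\[
\begin{array}{lll}
n_1=n_2=1:&\P\{D=2\}=3/4,&\P\{D^*=2\}=1/2,\\[2pt]
n_1=n_2=3:&\P\{D=6\}=7/1024,&\P\{D^*=6\}=8/1024 .
\end{array}
\]
The region \eqref{wedge} can be narrow. If the bottom level is $PY(1/4,2)$ and the top discount is $1/2$, then $D\gst D^*$ for all group sizes exactly when $4\le\theta_0\le6$.

Finally, the prior sensitivity analysis of \citet{BCR} uses, among others, the levels
\[
PY(0.67,\,8.53),\qquad PY(0.25,\,29.9),\qquad PY(0,\,43.3),\qquad GN(15,\,1450).
\]
For any two of them, placing the later one on top gives stochastically more marginal clusters, by Propositions~\ref{prop:marg} and~\ref{prop:gnmarg}. For the total number of clusters, no two of them are ordered over all numbers and sizes of groups, by Propositions~\ref{main} and~\ref{prop:gntotal}.

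\section{Conclusions}

For Dirichlet, Pitman--Yor and Gnedin levels, we have found all cases in which one order of the levels gives a stochastically larger total number of clusters for every sampling design. In those cases the comparison needs no computation, whatever the sample sizes and the base measure. In all other cases it depends on the design or on the feature of the distribution being compared. Two problems remain open. One is whether \eqref{nec} is sufficient for the marginal inequality. The other is to treat levels, such as normalized generalized gamma processes, for which we have no analogue of \eqref{flow}.

\appendix

\section{Proofs}

Two standard devices are used repeatedly: the symmetrization of a double integral under a likelihood ratio condition \citep{SY}, and the comparison of monotone Markov chains through their generators \citep{Massey}.

\subsection{Proofs for Section \ref{sec:flow}}

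\begin{proof}[Proof of Proposition \ref{prop:ode}]
Formula \eqref{eppf} is polynomial in $\sigma$ and smooth in $\theta>-1$. At $\sigma=1$ it gives the partition into singletons. This proves smoothness, including at $a=b$.

Each non-singleton block contributes a factor $1-\sigma$ to \eqref{eppf}. So, as $\sigma\uparrow1$ and locally uniformly in $\theta$, a partition of $\{1,\dots,n\}$ with two or more such blocks has probability $O((1-\sigma)^2)$. Up to an error of the same order, a given partition with exactly one such block, of size $j$, has probability
\[
(1-\sigma)\,(j-2)!\,\frac{(\theta+1)_{n-j}}{(\theta+1)_{n-1}}
=(1-\sigma)\int_0^1x^{j-2}(1-x)^{n-j+\theta}\,dx .
\]
By \eqref{rates}, the count matrix is therefore $\Id+(1-\sigma)L_\theta+O((1-\sigma)^2)$. For small $\varepsilon$ of the same sign as $a$ and $b$, identity \eqref{flow} gives
\[
T(a,b+\varepsilon)=T(a,b)T(b,b+\varepsilon),\qquad T(a-\varepsilon,b)=T(a-\varepsilon,a)T(a,b).
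\]
The short factors have $1-\sigma=\varepsilon/(b+\varepsilon)$ and $1-\sigma=\varepsilon/a$, respectively. Letting $\varepsilon\to0$ gives both derivatives.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comm}]
(i) Start from $n$ items and apply first $S_x$, then $S_y$. Call an item \emph{early} if it is marked in the first step, and \emph{late} if it is unmarked in the first step and marked in the second. These events have probabilities $x$ and $(1-x)y$. Their sum $s=x+y-xy$ is symmetric in $x$ and $y$. So the number $R$ of early or late items is $\mathrm{Binomial}(n,s)$ in either order of the steps.

If $R=0$, then $n$ blocks remain. Given $R=r\ge1$, either $n-r+1$ or $n-r+2$ blocks remain. The larger value occurs exactly when there are both early and late items, and the block formed by the early items is unmarked in the second step. With $t=x/s$, this has conditional probability
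\begin{equation}\label{two}
(1-y)\{1-t^r-(1-t)^r\}=(1-y)\,t(1-t)\,h_r(t)=\frac{xy(1-x)(1-y)}{s^2}\,h_r\Big(\frac xs\Big),
\end{equation}
where $h_r(t)=\sum_{j=0}^{r-2}\{t^j+(1-t)^j\}$. In the opposite order, the only change is that $h_r(x/s)$ becomes $h_r(y/s)$.

The function $h_r$ is convex on $[0,1]$ and symmetric about $1/2$, so it is nondecreasing in $|t-1/2|$. Moreover,
\begin{equation}\label{dist}
\Big(\frac xs-\frac12\Big)^2-\Big(\frac ys-\frac12\Big)^2=\frac{xy(x-y)}{s^2}\ge0 .
\end{equation}
Hence $h_r(x/s)\ge h_r(y/s)$, which proves (i).

(ii) Since $[S_x-\Id,S_y-\Id]=[S_x,S_y]$ is antisymmetric in $x$ and $y$,
\[
\big[L[g],L[h]\big]=\iint_{x>y}[S_x,S_y]\,\frac{g(x)h(y)-g(y)h(x)}{x^2y^2}\,dx\,dy\succeq0 .
\]
For $u\le v$ the ratio $(1-x)^u/(1-x)^v$ is nondecreasing, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sort}]
For a matrix $X$, differentiate $u\mapsto T(a,u)XT(u,b)$ using Proposition~\ref{prop:ode}. This gives
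\[
[A,X]=\int_a^bT(a,u)\,[L_u,X]\,T(u,b)\,\frac{du}{u}.
\]
The oriented integral $\int_a^b(\cdot)\,du/u$ is a positive functional, both for $0<a\le b$ and for $b\le a<0$. Taking $X=L_v$ and using Proposition~\ref{prop:comm} proves (i). For (ii) take $X=B$, and note that $[L_u,B]\succeq0$ by part (i) applied to $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pool}]
For $2\le j\le m$, formula \eqref{rates} can be written as
\[
r_j(m)=\frac{m}{j(j-1)}\,\E\, g(V_{j,m}),\qquad V_{j,m}\sim\mathrm{Beta}(j-1,m-j+1).
\]
Put $r_j(m)=0$ for $m<j$. The variable $V_{j,m}$ is stochastically decreasing in $m$, and $g$ is nonnegative and nonincreasing. So $r_j(m)/m$ is nondecreasing in $m\ge1$, and therefore $\sum_ir_j(m_i)\le r_j(m)$. It follows that
\[
\sum_iL[g]f_i(m_i)-L[g]f(m)=\sum_{j=2}^m\Big\{r_j(m)-\sum_ir_j(m_i)\Big\}\{f(m)-f(m-j+1)\}\ge0 .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:order}}

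Let $f$ be nondecreasing. For monotone stochastic matrices,
\begin{equation}\label{Wmono}
X\succeq X'\ \text{ and }\ Y\succeq Y'\quad\Longrightarrow\quad W(X,Y)\ge W(X',Y').
\end{equation}
To see this, replace $Y$ by $Y'$, and then replace the $I$ copies of $X$ one at a time.

The proof of Proposition~\ref{main} uses two lemmas. The first exchanges two levels whose intervals do not overlap, by passing them through each other continuously.

\begin{lemma}\label{lem:slide}
Let $0<a\le b\le c\le d$ with $d-c\le b-a$, and put $A=T(a,b)$ and $B=T(c,d)$. Then $W(A,B)\ge W(B,A)$ for all group sizes and every nondecreasing $f$.
\end{lemma}

\begin{proof}
Let $\alpha=b-a$ and $\beta=d-c$. For $0\le t\le1$ set $u=b-\alpha t$, $v=c+\beta t$ and
\[
X_t=T(a,u)\,T(c,v),\qquad Y_t=T(u,b)\,T(v,d).
\]
Then $(X_0,Y_0)=(A,B)$ and $(X_1,Y_1)=(B,A)$. Define
\[
\Delta_t=\frac\alpha uL_u-\frac\beta vL_v=L[g_t],\qquad g_t(x)=\frac\alpha u(1-x)^u-\frac\beta v(1-x)^v .
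\]
Since $0<u\le v$ and $\beta\le\alpha$, we have $g_t(1)=0$ and
\[
g_t'(x)=-\alpha(1-x)^{u-1}+\beta(1-x)^{v-1}\le0 .
\]
So $g_t$ is nonnegative and nonincreasing.

Corollary~\ref{cor:sort}(i) gives $L_uT(c,v)\succeq T(c,v)L_u$ and $T(u,b)L_v\succeq L_vT(u,b)$. With Proposition~\ref{prop:ode}, this yields
\begin{align*}
\dot X_t&=-\frac\alpha u\,T(a,u)L_uT(c,v)+\frac\beta v\,X_tL_v\ \preceq\ -X_t\Delta_t,\\
\dot Y_t&=\frac\alpha u\,L_uY_t-\frac\beta v\,T(u,b)L_vT(v,d)\ \preceq\ \Delta_tY_t .
\end{align*}
Let $F=Y_tf$. For $m=m_1+\dots+m_I$ let $F_i(k)=F(k+m-m_i)$. All these functions are nondecreasing, and $F_i$ depends only on the $m_j$ with $j\ne i$. Differentiating the $I+1$ matrix factors of $W(X_t,Y_t)$ in turn, we get
\[
\frac d{dt}W(X_t,Y_t)\le\sum_{m_1,\dots,m_I}\Big(\prod_iX_t(n_i,m_i)\Big)\Big\{\Delta_tF(m)-\sum_i\Delta_tF_i(m_i)\Big\}.
\]
The term in braces is nonpositive by Proposition~\ref{prop:pool}. Integration over $t$ finishes the proof.
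\end{proof}

\begin{lemma}\label{lem:lower}
In the HPYP, let $I\ge1$ and take group sizes $(n,1,\dots,1)$. If $\sigma_1\theta_0<\sigma_0\theta_1$, then $\P\{D=1\}>\P\{D^*=1\}$ for all large $n$.
\end{lemma}

\begin{proof}
Let $K_n$ be the number of blocks of a $PY(\sigma,\theta)$ partition of $\{1,\dots,n\}$. We first recall a standard moment computation. Suppose that $\sigma>0$, put $b=\theta/\sigma$, and let $\phi(k)=\Gamma(b+k+s)/\Gamma(b+k)$ with $s>-(b+1)$. Since $\phi(k+1)-\phi(k)=s\phi(k)/(b+k)$, the prediction rule gives
\[
\E\phi(K_{n+1})=\Big(1+\frac{s\sigma}{\theta+n}\Big)\E\phi(K_n).
\]
As $\phi(k)\asymp k^s$, it follows that
\begin{equation}\label{mom}
\E K_n^s\asymp n^{s\sigma},\qquad s>-(b+1).
\end{equation}
For $\sigma=0$ the prediction rule gives $\E K_n=O(\log n)$. In both cases $\E K_n=n^{\sigma+o(1)}$.

The hypothesis forces $\sigma_0>0$, because $\sigma_0=0$ implies $\theta_0>0$. With $b_0=\theta_0/\sigma_0$, it reads $\sigma_1b_0<\theta_1$. We can therefore choose $r$ with
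\[
0\le\sigma_1(b_0+1)<r<\min(\theta_1+\sigma_1,\ b_0+1).
\]
Write $K_n^{(j)}$ for the number of blocks under $PY(\sigma_j,\theta_j)$. By \eqref{eppf}, $Q_j(m,1)\asymp m^{-(\theta_j+\sigma_j)}$. Since $\theta_0+\sigma_0=\sigma_0(b_0+1)$, Jensen's inequality gives
\[
\P\{D=1\}=\E\,Q_0(K^{(1)}_n+I-1,1)\ge c\,\big(\E K_n^{(1)}\big)^{-\sigma_0(b_0+1)}=n^{-\sigma_0\sigma_1(b_0+1)+o(1)} .
\]
On the other hand, by \eqref{mom},
\[
\P\{D^*=1\}=\E\,Q_1(K^{(0)}_n+I-1,1)\le C\,\E\big[(K_n^{(0)})^{-r}\big]=O(n^{-\sigma_0r}).
\]
The claim follows because $r>\sigma_1(b_0+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Sufficiency.} Assume (c), so that $Q_j=T(a_j,b_j)$ and \eqref{wedge2} holds. In particular $a_0-a_1\ge b_0-b_1\ge0$. If $b_1\le a_0$, the claim is Lemma~\ref{lem:slide}. Otherwise $a_1\le a_0<b_1\le b_0$, and we put
\[
A=T(a_1,a_0),\qquad M=T(a_0,b_1),\qquad B=T(b_1,b_0).
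\]
By \eqref{flow}, $Q_1=AM$ and $Q_0=MB$. Then
\[
\E f(D)=W(AM,MB)\ge W(MA,BM)\ge W(MB,AM)=\E f(D^*).
\]
The first inequality follows from Corollary~\ref{cor:sort}(ii) and \eqref{Wmono}. For the second, condition on the number of blocks left in each group by the first factor $M$. Then apply Lemma~\ref{lem:slide} with these numbers as group sizes and with $Mf$ in place of $f$.

Cases (a) and (b) follow because the laws of $D$ and $D^*$ are continuous in the parameters. In (a), replace the discounts by $\sigma_j=\varepsilon\theta_j$. In (b), replace the concentrations by $\theta_j=\varepsilon\sigma_j$. For small $\varepsilon>0$ the new parameters satisfy (c), and we let $\varepsilon\to0$.

\emph{Necessity.} Suppose that $D\gst D^*$ for all group sizes. Lemma~\ref{lem:lower} gives
\begin{equation}\label{w}
\sigma_1\theta_0\ge\sigma_0\theta_1 .
\end{equation}
The probability that all $n=\sum_in_i$ observations are distinct is $Q_0(n,n)\prod_iQ_1(n_i,n_i)$. So the ratios $\rho_n=Q_0(n,n)/Q_1(n,n)$ satisfy
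\begin{equation}\label{super}
\rho_{n_1+\dots+n_I}\ge\rho_{n_1}\cdots\rho_{n_I}.
\end{equation}
Here $\rho_1=1$ and
\[
\frac{\rho_{n+1}}{\rho_n}=\frac{(\theta_0+n\sigma_0)(\theta_1+n)}{(\theta_1+n\sigma_1)(\theta_0+n)} .
\]
With sizes $(n,1,\dots,1)$, \eqref{super} reads $\rho_{n+I-1}\ge\rho_n$. As $I\ge2$, the limit of $\rho_{n+1}/\rho_n$ is at least $1$.

If $\sigma_1=0$, then $\theta_1>0$, and \eqref{w} forces $\sigma_0=0$. The limit is then $\theta_0/\theta_1$, so (a) holds.

If $\sigma_1>0$, the limit is $\sigma_0/\sigma_1$, so $\sigma_0\ge\sigma_1$. Put $b_j=\theta_j/\sigma_j$; then $b_0\ge b_1$ by \eqref{w}. Since $Q_j(n,n)=\sigma_j^{n-1}(b_j+1)_{n-1}/(\theta_j+1)_{n-1}$,
\[
\rho_n\sim c\,(\sigma_0/\sigma_1)^n\,n^{\delta},\qquad \delta=b_0(1-\sigma_0)-b_1(1-\sigma_1).
\]
With sizes $(n,n,1,\dots,1)$, \eqref{super} gives $1\le\rho_{2n+I-2}/\rho_n^2\asymp n^{-\delta}$. Hence $\delta\le0$. There are three cases.
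\begin{itemize}
\item If $b_1>0$, then $b_0\ge b_1$ and $\delta\le0$ are exactly \eqref{wedge2}, so (c) holds.
\item If $b_1=0$, they force $b_0=0$, so (b) holds.
\item If $b_1<0$, then $\delta=(b_0-b_1)(1-\sigma_0)+|b_1|(\sigma_0-\sigma_1)$ is a sum of two nonnegative terms. Both must vanish, so the levels are equal, which was excluded.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ext}]
(i) In the franchise representation, the $D$ latent clusters receive i.i.d.\ values from $H_0$, independently of the partitions. The number of distinct values among $k$ such draws is stochastically nondecreasing in $k$, so the order is preserved.

(ii) Let $e(s,t)$ be the value of $\E f(D)$ when $\theta_0=s$ and $\theta_1=t$. By Proposition~\ref{main},
\[
\E f(D)-\E f(D^*)=\iint_{s>t}\{e(s,t)-e(t,s)\}\{\pi_0(s)\pi_1(t)-\pi_0(t)\pi_1(s)\}\,ds\,dt\ge0 .
\]

(iii) Iterate the franchise representation from the leaves upwards. A node in generation $j$ adds up the counts of its children, or counts its observations if it is a leaf. It then draws its own count from the corresponding row of $Q_j$. The count at the root is $D$.

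Consider an arbitrary arrangement of the levels and two adjacent generations $j$ and $j+1$. Condition on the numbers that enter generation $j+1$. The counts in generation $j$ are then independent, and each is the total number of clusters of a two-level HPYP. The sufficiency part of Proposition~\ref{main} was proved for every $I\ge1$. So each of these counts increases stochastically when two adjacent levels in the wrong order are exchanged. By monotonicity, so does $D$. Any arrangement can be turned into the stated one, and can be reached from the reversed one, by such exchanges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gntotal}]
Suppose that $D\gst D^*$ for every $I$ and all group sizes. Then \eqref{super} holds for every $I$, so $\rho_n\ge1$ and $\rho_{kn}\ge\rho_n^k$ for all $k,n$.

If the Pitman--Yor level is on top, then $Q_0(n,n)$ decays at least exponentially. By \eqref{gndiag}, $\rho_n\to0$, which is a contradiction.

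If the Pitman--Yor level is at the bottom, take all $n_i=1$ and let $I\to\infty$. Then $D$ stays tight while $D^*\to\infty$ in probability, which is again a contradiction.

If both levels are Gnedin partitions, then $\rho_n$ grows at most polynomially, by \eqref{gndiag}. Hence $\rho_n=1$ for all $n$. The factors in \eqref{gndiag} must then agree, that is, $\gamma_0(i^2+\zeta_1)=\gamma_1(i^2+\zeta_0)$ for all $i$. So the two levels are equal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:marg}]
(i) We must show that $Q_1Q_0\succeq Q_0Q_1$. First suppose that all four parameters are nonzero. Then \eqref{suff} says that $a_1\le a_0$ and $b_1\le b_0$. If the two intervals are disjoint, Corollary~\ref{cor:sort}(ii) applies directly. If they intersect, they lie on the same side of $0$.

On the positive side, take $A,M,B$ as in the proof of Proposition~\ref{main}. Three applications of Corollary~\ref{cor:sort}(ii) give
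\[
Q_1Q_0=AMMB\succeq MAMB\succeq MABM\succeq MBAM=Q_0Q_1 .
\]
On the negative side, $b_1\le b_0\le a_1\le a_0<0$. The intervals of $A=T(b_0,b_1)$, $M=T(a_1,b_0)$ and $B=T(a_0,a_1)$ again lie from left to right, and
\[
Q_1Q_0=MABM\succeq MBAM\succeq BMAM\succeq BMMA=Q_0Q_1 .
\]

The remaining cases are limits of these. If both discounts are positive and a concentration vanishes, replace each $\theta_j$ by $\theta_j+\varepsilon\sigma_j$, with $\varepsilon\neq0$ small and $\varepsilon(\sigma_0-\sigma_1)\ge0$. If $\sigma_0=0<\sigma_1$, replace $\sigma_0$ by a small $\varepsilon>0$. If $\sigma_1=0$, then \eqref{suff} forces $\sigma_0=0$, and we take $\sigma_j=\varepsilon\theta_j$. Each replacement preserves \eqref{suff}.

(ii) The first inequality in \eqref{nec} is Lemma~\ref{lem:lower} with $I=1$. The second comes from $n_i=4$, as follows.

Identify a row vector with its generating polynomial. Right multiplication by a count matrix $Q$ then sends $x^n$ to $\E x^{|\Pi_n|}$. If the blocks are independently coloured black with probability $x$, and white otherwise, this is the probability that $1,\dots,n$ are all black. By inclusion--exclusion, $x^j(1-x)^l$ is sent to the probability of a given colour pattern with $j$ black and $l$ white elements. With $y=x(1-x)$ and $\lambda_n=Q(n,n)$, we obtain
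\[
x\mapsto x,\qquad y\mapsto\lambda_2y,\qquad y(1-2x)\mapsto\lambda_3\,y(1-2x),\qquad y^2\mapsto\lambda_4y^2+cy,
\]
where $c=\q(2,2)+\q(2,1,1)$. For $PY(\sigma,\theta)$, put $\kappa=(1-\sigma)(\theta+\sigma)/(\theta+1)_3>0$. Then \eqref{eppf} gives
\[
c=\kappa\,(\theta+1+\sigma),\qquad d:=\lambda_2-\lambda_4=\kappa\,\{5\theta+6(1+\sigma)\}.
\]
The polynomial $x^4-y^2$ is a combination of the three common eigenvectors $x$, $y$ and $y(1-2x)$. Hence, with subscripts denoting the level,
\[
\E x^{D_i}-\E x^{D_i^*}=(c_1d_0-c_0d_1)\,y=\kappa_0\kappa_1\{\theta_1(1+\sigma_0)-\theta_0(1+\sigma_1)\}\,(x-x^2).
\]
The coefficient of $x$ is $\P\{D_i=1\}-\P\{D_i^*=1\}$, which must be nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gnmarg}]
Let $Gf(n)=\binom n2\{f(n-1)-f(n)\}$, with $Gf(1)=0$, be the generator of the number of blocks in Kingman's coalescent. For $L_v$, the rate $r_j(m)$ in \eqref{rates} is asymptotic to $\binom mj(j-2)!\,v^{1-j}$ as $v\to\infty$. So $vL_v\to G$. By Corollary~\ref{cor:sort}(i) and continuity in the parameters,
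\begin{equation}\label{QG}
[Q,G]\succeq0\quad\text{for every Pitman--Yor count matrix }Q .
\end{equation}

Put $R_m=\Id+G/\binom m2$ for $m\ge2$. By \eqref{Fm}, $k(k+1)F_m(n,k+1)=(m-k)(n-k)F_m(n,k)$, so
\[
(F_mR_m)(n,k)=F_m(n,k)\,\frac{(m-k)(m+n-1)}{m(m-1)}=F_{m-1}(n,k).
\]
This is one step of the jump chain of \citet{Kingman}. For $N\ge m$, let $P_N=R_NR_{N-1}\cdots R_{m+1}$, with $P_m=\Id$. Then $F_NP_N=F_m$. Since $F_N\to\Id$, we get $P_N\to F_m$. Thus every $F_m$ is a limit of polynomials in $G$. These matrices therefore commute, which proves the second assertion.

For the first assertion it suffices, by mixing over $m$, to show that $QF_m\succeq F_mQ$. The matrices $Z_N=F_NQP_N$ satisfy $Z_m=F_mQ$ and $Z_N\to QF_m$. For $N>m$,
\[
Z_N-Z_{N-1}=\binom N2^{-1}F_N\,[Q,G]\,P_{N-1}.
\]
The matrices $R_j$ have negative entries in the rows beyond $j$, so some care is needed. Suppose that $h$ is nondecreasing on $\{1,\dots,j-1\}$. Then $R_jh(1)=h(1)$, $R_jh(j)=h(j-1)$, and $h(k-1)\le R_jh(k)\le h(k)$ for $1<k<j$. So $R_jh$ is nondecreasing on $\{1,\dots,j\}$. By induction, if $f$ is nondecreasing, then $P_{N-1}f$ is nondecreasing on $\{1,\dots,N-1\}$.

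Now every row of $F_N$ is supported on $\{1,\dots,N\}$, and $[Q,G]$ is strictly lower triangular. So $F_N[Q,G]P_{N-1}f$ involves only the values of $P_{N-1}f$ on $\{1,\dots,N-1\}$, and it is nonnegative by \eqref{QG}. Hence $Z_N\succeq Z_{N-1}$, and the claim follows as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cx}]
By uniform approximation of $h$ and of $\varphi^{(4)}$, we may assume that $h$ takes finitely many values, and that $\varphi$ is a polynomial of degree $N$ with $\varphi^{(4)}\ge0$ on the convex hull of these values. Passing to image measures under $h$, we may take the sample space finite.

Let $\mathcal V$ be the space of polynomials of degree at most $N$ on the simplex of probability measures. Let $\mathcal C\subset\mathcal V$ be the closed convex cone of those $\Phi$ with $\partial_e^4\Phi\ge0$ for every direction $e=\delta_z-\delta_{z'}$. It contains $\Phi(p)=\varphi(\int h\,dp)$.

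A level acts on $\mathcal V$ by $\mathcal Q\Phi(H)=\E\Phi(p)$, where $p$ is its random measure with base measure $H$. This operator is positive and depends linearly on the law of $\Pi_N$. For Example~\ref{ex:spike} it is
\[
\mathcal S_x\Phi(H)=\sum_zH(\{z\})\,\Phi\big((1-x)H+x\delta_z\big).
\]
Pitman's identity and the expansion in the proof of Proposition~\ref{prop:ode} hold for the laws of the partitions. So \eqref{flow} and Proposition~\ref{prop:ode} hold for the corresponding operators $\mathcal T(a,b)$ and $\mathcal L_u$, with all products written in reverse order.

Let $\mathcal A\succeq\mathcal B$ now mean that $\mathcal A\Phi\le\mathcal B\Phi$ for all $\Phi\in\mathcal C$. The proofs of Proposition~\ref{prop:comm}(ii), Corollary~\ref{cor:sort} and Proposition~\ref{prop:marg}(i) then apply unchanged and give the claim, once we have checked two facts.

\emph{First, $\mathcal T(a,b)$ preserves $\mathcal C$.} Write $H^z=(1-x)H+x\delta_z$. For $\Phi\in\mathcal C$ and $e=\delta_z-\delta_{z'}$,
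\[
\partial_e^4\mathcal S_x\Phi(H)=(1-x)^4\sum_{w}H(\{w\})\,\partial_e^4\Phi(H^{w})+4(1-x)^3\{\partial_e^3\Phi(H^z)-\partial_e^3\Phi(H^{z'})\}.
\]
This is nonnegative, because $H^z-H^{z'}=xe$. So $\mathcal S_x$ preserves $\mathcal C$. If the integral defining $\mathcal L_u$ is restricted to $x>\varepsilon$, it becomes a nonnegative combination of the $\mathcal S_x$ minus a multiple of the identity, and its exponential preserves $\mathcal C$. Letting $\varepsilon\to0$, the same holds for $\exp(t\mathcal L_u)$ with $t\ge0$. By the differential equation in Proposition~\ref{prop:ode}, $\mathcal T(a,b)$ is a limit of products of such exponentials.

\emph{Second, the analogue of Proposition~\ref{prop:comm}(i) holds.} Place a spike of mass $x$ at the bottom and one of mass $y$ on top. Let $s=x+y-xy$, let $Z,Z'$ be independent with law $H$, and put
\[
\psi(t)=\E\,\Phi\big((1-s)H+st\,\delta_Z+s(1-t)\,\delta_{Z'}\big),\qquad 0\le t\le 1 .
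\]
The bottom spike is drawn from the top spike with probability $y$, and from $H$ otherwise. So, with $t=x/s$, the expected value of $\Phi$ is
\begin{equation}\label{psi}
\psi(0)+(1-y)\{\psi(t)-\psi(0)\}=\psi(0)-\frac{xy(1-x)(1-y)}{s^2}\cdot\frac{\psi(0)-\psi(t)}{t(1-t)} .
\end{equation}
The polynomial $\psi$ is symmetric about $1/2$, and $\psi^{(4)}\ge0$ on $[0,1]$. Write $\psi(1/2+\tau)=\chi(\tau^2)$. One checks on monomials that
\[
\chi''(\tau^2)=\frac18\int_0^1(1-r^2)\,\psi^{(4)}(1/2+r\tau)\,dr,
\]
so $\chi$ is convex on $[0,1/4]$. The last quotient in \eqref{psi} is the slope of the chord of $\chi$ between $(t-1/2)^2$ and $1/4$. It is therefore nondecreasing in $|t-1/2|$. By \eqref{dist}, the value of \eqref{psi} is smaller when the larger spike is at the bottom, as required.
\end{proof}

\end{document}
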